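# PAC-Bayes Bounds With Langevin Priors And No Privacy Term

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayes prior that is trained on the data used in the bound costs an additive privacy term. For a Langevin prior that has run long enough to overfit, this term does not decay with the sample size $n$, and no bound on the ordinary empirical risk can avoid it. We show that it disappears when the empirical risk is reweighted. The weights are explicit functions of the per-example gradients along the trajectory. At any fixed privacy budget and any accuracy $\alpha$, the reweighted risk is within $\alpha+O(D_{KL}/n)$ of the true risk, simultaneously for all posteriors. The result holds for every data distribution, bounded loss, dimension and number of full-batch epochs. Thus $D_{KL}=o(n)$ suffices for consistency, as it does for a data-independent prior. In hyperparameter optimization, agreement between training and validation gradients then certifies the outcome of any search, including one with exact access to the validation set. We also show that the constant multiplying $D_{KL}/n$ must be exponential in $1/\alpha$ for every correction computed from the same information.

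## 1. Introduction

Hyperparameter optimization reuses a validation set many times. With millions of hyperparameters, the validation risk of the selected model can be far below its risk on new data. Cherian et al. (2020) proposed to control this by penalizing the disagreement between training and validation gradients along the parameter trajectory,

$$\mathcal C(\lambda)=\frac{\eta}{4}\sum_{t=0}^{T-1}\mathbb E\left\|\nabla\hat R_{\mathcal T}(\theta_t;\lambda)-\nabla\hat R_{\mathcal V}(\theta_t)\right\|^2 . \tag{1}$$

Here $\lambda$ denotes the hyperparameters and $\eta$ the step size. Their argument takes Langevin dynamics on the validation set as a PAC-Bayes prior and Langevin dynamics on the training set as the posterior. It leads to a bound of the form

$$\mathbb E R_{\mathcal V}\le \mathbb E\hat R_{\mathcal V}+\sqrt{\mathcal C(\lambda)+A}, \tag{2}$$

in which $A$ pays for the dependence of the prior on the validation set. Their prior is limited to one epoch, and their $A$ makes the bound vacuous. They conjectured that the epoch limit can be dropped and that $A$ can be greatly reduced.

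The underlying question is whether small gradient incoherence lets one trust a validation set that has been searched without restriction. A sharper estimate of $A$ cannot settle this. When $\mathcal C(\lambda)=0$, training reproduces the validation sampler and overfits exactly as much as that sampler does.

We show that this inherited overfitting can be undone. We construct a reweighted validation risk $\tilde R$ that satisfies a two-sided analogue of Eq. 2 with an arbitrarily small additive term. The main step is to prove that the reweighting fails with probability exponentially small in $n$. That is what allows it to survive an arbitrary data-dependent choice of posterior.

Section 2 defines the objective and states the bounds. Section 3 computes the weights in one forward pass. Section 4 gives a lower bound and discusses what remains open.

## 2. Objective

### 2.1 Preliminaries

The validation set $S=(X_1,\dots,X_n)$ is drawn from $\mathcal D^n$. The loss $\ell(\theta;x)$ takes values in $[0,1]$, and $R(\theta)=\mathbb E_{x\sim\mathcal D}\,\ell(\theta;x)$. All spaces are standard Borel and all maps are measurable. We write $\Phi$ for the standard normal distribution function.

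**Definition 2.1.** A *Langevin prior* first draws a seed $\omega$ independently of $S$. For $t=1,\dots,d$, it chooses a real function $g_t$ on the basis of $(\omega,y_1,\dots,y_{t-1})$ and observes

$$y_t=\sum_{i=1}^n g_t(X_i)+\xi_t,$$

where the $\xi_t$ are independent standard normal variables. The prior has *budget* $\mu$ if $G(x)=(g_1(x),\dots,g_d(x))$ always satisfies $\|G(x)\|\le\mu$. We call $z=(\omega,y)$ a *run* and denote its law by $P_S$. Each run determines a model $\theta(z)$, and we write $R(z)=R(\theta(z))$.

Vector-valued steps are read one coordinate at a time. For example, the validation sampler

$$\theta_{t+1}=\theta_t-\eta\nabla\hat R_{\mathcal V}(\theta_t)+\sqrt{2\eta/n}\,Z_t,\qquad Z_t\sim\mathcal N(0,I), \tag{3}$$

with per-example gradients clipped to norm $\gamma$, has $\mu^2=\eta T\gamma^2/(2n)$. The gradients may come from a surrogate for $\ell$. Projections, momentum and step sizes chosen from earlier noisy gradients are also covered.

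A *posterior* is any law $Q$ on runs, and it may depend on $S$ in any way. Whether or not a run came from the prior, we define

$$G_i=G(X_i),\qquad \xi=y-\sum_{i=1}^nG_i,\qquad \Sigma=\frac1n\sum_{i=1}^nG_iG_i^\top,\qquad \mathcal E(s)=\operatorname{tr}\left[\Sigma(I+s\Sigma)^{-1}\right].$$

The function $\mathcal E$ is nonincreasing and lies in $[0,\mu^2]$. For a positive semidefinite matrix $\Gamma$, let $\mathsf W(\Gamma)$ be the inverse of the lower-triangular Cholesky factor of $I+\Gamma$.

### 2.2 Motivation

We first check that the ordinary empirical risk cannot be used.

**Observation 2.1.** *For every $n$ and $\mu$, there are Langevin priors of budget $\mu$ whose expected generalization gap is arbitrarily close to $2\Phi(\mu/2)-1$.*

To see this, let $\mathcal D$ be uniform on $\{1,\dots,d\}$, let $G(x)$ be $\mu$ times the $x$-th basis vector, and use the loss $\mathbf 1\{y_x\le\mu/2\}$. As $d\to\infty$, the expected empirical risk tends to $\Phi(-\mu/2)$ and the expected true risk tends to $\Phi(\mu/2)$. Taking $Q=P_S$ shows that any bound on the ordinary gap needs an additive term of this size, even when $D_{KL}=0$.

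In the example, one can remove the bias by giving $X_i$ the weight $\exp(-\langle G_i,\xi\rangle-\|G_i\|^2/2)$. This is the likelihood of the run without $X_i$ divided by its likelihood with $X_i$. In general these weights fail. A gradient direction shared by many examples moves all their weights together, and that noise does not average out.

We therefore suppress shared directions before forming the weights. Fix $\alpha\in(0,1/e]$ and put

$$K=\alpha^{-12},\qquad n_j=nK^{-3j},\qquad J=\lfloor\mu^2/\alpha^2\rfloor .$$

Let $[a]$ denote $a$ clipped to the interval $[-\log(1/\alpha),\log(1/\alpha)]$. At level $j$, with $s=n_j/K$, define

$$H_i=\mathsf W(s\Sigma)G_i,\qquad w_i=\exp\left(-[\langle H_i,\xi\rangle]-\tfrac12\|H_i\|^2\right),\qquad \tilde R_j(z)=\frac{\sum_iw_i\,\ell(\theta(z);X_i)}{\sum_iw_i}. \tag{4}$$

We use a level at which shared and individual directions are well separated:

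$$j^*=\min\{j\ge0:\ \mathcal E(n_{j+1})-\mathcal E(n_j)\le\alpha^2\},\qquad \tilde R=\tilde R_{j^*}. \tag{5}$$

The differences in Eq. 5 sum to at most $\mu^2$, so $j^*\le J$ always. The quantity $\tilde R$ depends only on the *record* of the run, by which we mean $S$, the realized functions $g_t$, the vector $y$ and the model $\theta(z)$.

### 2.3 Related Work

Dziugaite and Roy (2018) introduced differentially private PAC-Bayes priors, and Rivasplata et al. (2020) generalized their analysis. Cherian et al. (2020) combined this approach with the max-information bound of Rogers et al. (2016). The closest recent work is that of Lampert et al. (2026), who prove linear max-information bounds and use them to learn priors by DP-SGD. These results concern the ordinary empirical risk, so they are subject to Observation 2.1. Ambroladze et al. (2007) and Negrea et al. (2019) avoid a privacy term by withholding data from the prior. Our prior uses every example at every step.

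A second line of work estimates the risk of gradient descent without a test set. Bellec and Tan (2024), Patil et al. (2024), and Han and Imaizumi (2025) do so for specific regression models and random designs. Gastpar et al. (2024) ask which algorithms admit such estimates and give stability conditions. These results treat a specified learning algorithm. Hyperparameter search calls for a guarantee over all posteriors at once.

Several ingredients below are known:

- Inverse likelihood ratios underlie importance-sampling cross-validation (Gelfand et al., 1992) and the point-process marks of Stoyan and Grabarnik (1991).
- The inner product in Eq. 4 is a whitened tracing statistic (Dwork et al., 2015).
- Blanc (2023) bounds information by hiding a block of examples.
- Our Gaussian predictor comes from online ridge regression (Azoury and Warmuth, 2001).
- The choice of level is an energy argument of the kind used for regularity lemmas (Frieze and Kannan, 1999).

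### 2.4 Generalization Theory

Throughout, $C_\mu=Ce^{C\mu^2}$ for an absolute constant $C$. Proofs are in Appendix A. We begin with a tail bound under the prior.

**Theorem 2.1.** *Let $P_S$ be a Langevin prior with budget $\mu$, and suppose $n_{j+1}\ge1$. For $S\sim\mathcal D^n$ and $z\sim P_S$,*

$$\mathbb P\left(\mathcal E(n_{j+1})-\mathcal E(n_j)\le\alpha^2\ \text{ and }\ |\tilde R_j(z)-R(z)|>C_\mu\alpha\right)\le4e^{-n_{j+1}} .$$

The proof hides a block of examples and bounds, from both sides, the information that the run carries about them. A linear predictor of the trajectory gives the upper bound, and a tracing statistic gives the lower bound. At a well-separated level the two bounds nearly agree. The tracing statistic must then be close to the true log-likelihood ratio, so inverting it removes the bias. The argument remains valid after conditioning on an exponentially rare event.

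Our main result follows by a change of measure. Let $\zeta_j=\alpha^{-36(j+1)}$ and $b_\Delta=\log\frac{4J+5}{\Delta}$.

**Theorem 2.2.** *Let $P_S$ be a Langevin prior with budget $\mu$, and let $\Delta\in(0,1)$. With probability at least $1-\Delta$ over $S$, for all posteriors $Q$ and all $0\le j\le J$,*

$$\mathbb E_Q|\tilde R-R|\le C_\mu\alpha+Q(j^*>j)+\zeta_j\,\frac{D_{KL}(Q\|P_S)+b_\Delta}{n}. \tag{6}$$

*In particular,*

$$\mathbb E_Q|\tilde R-R|\le C_\mu\alpha+\zeta_J\,\frac{D_{KL}(Q\|P_S)+b_\Delta}{n}. \tag{7}$$

The constants do not depend on $n$, $d$, $\mathcal D$ or the loss. Since $\alpha$ is arbitrary, the error at any fixed budget can be made to vanish whenever $D_{KL}=o(n)$.

We now return to hyperparameters. Let $Q_\lambda$ be the law of Eq. 3 with $\nabla\hat R_{\mathcal V}(\theta_t)$ replaced by $\nabla\hat R_{\mathcal T}(\theta_t;\lambda)$. The initial distribution and noise level are unchanged, and the training gradient may use mini-batches. We assume that the validation loss, its gradients and the sampler in Eq. 3 do not depend directly on $\lambda$. This holds for weight decays, training-data weights and augmentation policies.

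**Corollary 2.1.** *Let $\varepsilon=C_\mu\alpha+\zeta_Jb_\Delta/n$. With probability at least $1-\Delta$, every $\lambda$ satisfies*

$$\left|\mathbb E_{Q_\lambda}R-\mathbb E_{Q_\lambda}\tilde R\right|\le\zeta_J\,\mathcal C(\lambda)+\varepsilon .$$

*On the same event, any minimizer $\hat\lambda$ of*

$$\mathbb E_{Q_\lambda}\tilde R+\zeta_J\,\mathcal C(\lambda) \tag{8}$$

*satisfies $\mathbb E_{Q_{\hat\lambda}}R\le\inf_\lambda\{\mathbb E_{Q_\lambda}R+2\zeta_J\,\mathcal C(\lambda)\}+2\varepsilon$.*

Neither the number of hyperparameters nor the search procedure enters this result. Theorem 2.2 also covers selection among exponentially many runs, even when together they reveal the whole sample.

**Corollary 2.2.** *Let $z_1,\dots,z_k$ be runs on $S$ of $k$ Langevin priors, each with budget $\mu$. With probability at least $1-\Delta$,*

$$\mathbb E\left[\max_{l\le k}|\tilde R(z_l)-R(z_l)|\ \Big|\ S\right]\le C_\mu\alpha+\zeta_J\,\frac{\log k+b_\Delta}{n}.$$

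## 3. Algorithm

The $d\times d$ matrices in Eq. 4 need not be formed.

**Algorithm 3.1** (weights at scale $s$).

1. Set $M=I_n$ and $a=v=0\in\mathbb R^n$.
2. For $t=1,\dots,d$, let $g=(g_t(X_i))_{i\le n}$ and update
$$h=\frac{Mg}{\sqrt{1+(s/n)\,g^\top Mg}},\qquad M\leftarrow M-\frac sn hh^\top,\qquad a_i\leftarrow a_i+h_i\xi_t,\qquad v_i\leftarrow v_i+h_i^2 .$$
3. Return $w_i=\exp(-[a_i]-v_i/2)$ and $\mathcal E(s)=\frac1n\sum_iv_i$.

To verify the recursion, let $o=\sum_i\beta_iG_i+Z$, where $\beta\sim\mathcal N(0,(s/n)I_n)$ and $Z\sim\mathcal N(0,I_d)$ are independent. The covariance of $o$ is $I+s\Sigma$, so $\mathsf W(s\Sigma)o$ is its vector of standardized innovations. The covariance of that vector with $\beta_i$ is $(s/n)H_i$. Step 2 computes the same covariance by Gaussian conditioning, with $(s/n)M$ the current conditional covariance of $\beta$.

Each scale takes $O(n^2)$ memory and $O(n^2d)$ operations. The trajectory is not stored, and these costs do not depend on the number of hyperparameters.

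## 4. Results and Discussion

### 4.1 Separated Spectra

The level $j^*$ is observable, and it is small for several familiar spectra.

- If $\Sigma$ has rank $k$, then $\mathcal E(s)\le k/s$. Hence $j^*=0$ once $n\ge k\alpha^{-38}$.
- If the $k$-th eigenvalue of $\Sigma$ is $O(k^{-p})$ with $p>1$, then $\mathcal E(s)=O(s^{1/p-1})$. Hence $j^*=0$ once $n$ exceeds a power of $1/\alpha$.
- If all but $k$ eigenvalues are at most $B/n$, then $\mathcal E(n_2)-\mathcal E(n_1)\le k\alpha^{-72}/n+\mu^2B\alpha^{36}$. Hence $j^*\le1$ for small $\alpha$ and polynomially large $n$.

In these cases the coefficient of $D_{KL}/n$ in Eq. 6 is polynomial in $1/\alpha$.

### 4.2 A Lower Bound

In the worst case that coefficient is exponential. Fix $\mu$ and $\kappa\ge1$, and put $\mathcal L=\log(n/\kappa)$. For large $\mathcal L$, take $\alpha=7(1+\mu)\sqrt{\log\mathcal L/\mathcal L}$, so that $\zeta_J\le e^{\mathcal L/2}$. Eq. 7 then gives error $O_\mu(\sqrt{\log\mathcal L/\mathcal L})$ for all posteriors with $D_{KL}+\log(1/\Delta)\le\kappa$. A rate that is logarithmic in $n/\kappa$ cannot be avoided.

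**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\mu\le1$ and $\kappa\ge C\log n$, and let $n/\kappa$ be sufficiently large in terms of $\mu$. For every estimator $\check R$ that is a function of the record, there are a distribution $\mathcal D$, a zero-one loss, a Langevin prior of budget $\mu$, and posteriors $Q_S$ with $D_{KL}(Q_S\|P_S)\le\kappa$, such that*

$$\mathbb E_S\,\mathbb E_{Q_S}|\check R-R|\ge\frac{c\mu}{\log(n/\kappa)} .$$

Suppose that some estimator obeyed $\mathbb E_Q|\check R-R|\le\alpha+\zeta\,(D_{KL}+\log(1/\Delta))/n$ in the sense of Theorem 2.2. Integrate over $\Delta$, set $n/\kappa=e^{c\mu/(2\alpha)}$, and let $n\to\infty$. For small $\alpha$, this forces $\zeta\ge\alpha e^{c\mu/(2\alpha)}$.

### 4.3 Limitations

The worst-case rate lies between $1/\mathcal L$ and $\sqrt{\log\mathcal L/\mathcal L}$, and we have not closed this gap. Theorem 4.1 concerns estimators that see only the record, as ours does. It does not cover estimators that also know the rule by which the prior chooses its functions.

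Our constants are far too large for numerical certificates, and we report no experiments. We also do not claim amplification of the budget by mini-batch sampling within the prior.

## 5. Conclusion

The privacy term of a Langevin prior pays for a bias that can be computed from the trajectory and removed. Once it is removed, any posterior within $o(n)$ nats of the prior has a consistently measurable risk, even if the prior overfits by a constant. Small gradient incoherence therefore does certify an unrestricted hyperparameter search, provided that it is paired with the reweighted validation risk.

## A. Generalization Theory

Appendix A.1 collects three tools. Appendix A.2 proves the tail bound, Appendix A.3 derives its consequences, and Appendix A.4 proves the lower bound.

### A.1 Preliminary Results

**Lemma A.1** (Talagrand, 1996). *Let $X$ have law $\nu$ on $\mathbb R$, with continuous distribution function $F$. Then $X^\circ=\Phi^{-1}(F(X))$ is standard normal, and $\mathbb E(X-X^\circ)^2\le2D_{KL}(\nu\|\mathcal N(0,1))$.*

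**Lemma A.2.** *Fix vectors $G_1,\dots,G_n$ of norm at most $\mu$, and let $A$ be a uniformly random set of $N$ indices. Write $\nu$ and $\nu_A$ for averages over all indices and over $A$. Let $\Sigma_A=\nu_A(GG^\top)$ and $\phi_v(G)=\min(1,|\langle G,v\rangle|)$. Then*

$$\mathbb E\|\nu_AG-\nu G\|^2\le\frac{\mu^2}N,\qquad \mathbb E\|\Sigma_A-\Sigma\|_F^2\le\frac{\mu^4}N,\qquad \mathbb E\sup_{\|v\|\le\varrho}(\nu-\nu_A)\phi_v\le\frac{2\mu\varrho}{\sqrt N}.$$

*Proof.* Each quantity is convex in the vector of sampling counts. Its expectation is therefore no larger than under sampling with replacement (Hoeffding, 1963, Theorem 4, in its vector form). With replacement, the first two bounds are variance computations. The third follows from symmetrization and the contraction principle for 1-Lipschitz functions (Ledoux and Talagrand, 1991). ∎

**Lemma A.3.** *Let $B=\mathsf W(\Gamma)$. Then $B$ is lower triangular, and its first $t$ rows depend only on the leading $t\times t$ block of $\Gamma$. Moreover,*

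$$B^\top B=(I+\Gamma)^{-1},\qquad B\Gamma B^\top\preceq I,\qquad \|I-B\|_F^2\le2\operatorname{tr}(I-B)\le-2\log\det B\le\operatorname{tr}\Gamma .$$

*Proof.* The structural claims are properties of the Cholesky factorization. The identity $B(I+\Gamma)B^\top=I$ gives the first two formulas. In particular, $\|B\|_{\rm op}\le1$ and $0<B_{tt}\le1$. For the last chain, use $\|B\|_F^2\le d$, then $1-x\le-\log x$, and then $\log\det(I+\Gamma)\le\operatorname{tr}\Gamma$. ∎

### A.2 Proof of Theorem 2.1

In this subsection, $\lesssim$ and $O(\cdot)$ hide factors of the form $Ce^{C\mu^2}$. Put

$$s_0=n_{j+1}\ge1,\qquad m=\lceil Ks_0\rceil,\qquad s=K^2s_0,\qquad s_1=K^3s_0=n_j\le n .$$

Let $\mathbb P$ be the joint law of $(S,z)$ under the prior. We prove the following statement.

**Lemma A.4.** *Let $E$ be an event that is invariant under permutations of $S$. Suppose that $\mathbb P(E)\ge e^{-s_0}$ and that $\mathcal E(s_0)-\mathcal E(s_1)\le\alpha^2$ on $E$. If $f:\mathcal X\to[-1,1]$ is determined by $z$, then*

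$$\mathbb E\left[\frac1n\sum_iw_if(X_i)-\int f\,d\mathcal D\ \Big|\ E\right]\lesssim\alpha .$$

To deduce the theorem, let $E$ be the event that the condition on $\mathcal E$ holds and the displayed difference exceeds $C_\mu\alpha/2$. For large enough $C$, the lemma forces $\mathbb P(E)<e^{-s_0}$. Apply this to $f=\pm\ell(\theta(z);\cdot)$ and $f=\pm1$. Since $\tilde R_j\in[0,1]$,

$$|\tilde R_j-R|\le\Big|1-\frac1n\sum_iw_i\Big|+\Big|\frac1n\sum_iw_i\,\ell(\theta(z);X_i)-R\Big| ,$$

and a union bound proves the theorem.

*Proof of Lemma A.4.* All expectations below are under $\mathbb Q=\mathbb P(\cdot\mid E)$. This law has bounded density with respect to $\mathbb P$, it is invariant under permutations of $S$, and $D_{KL}(\mathbb Q\|\mathbb P)\le s_0$. Let $X_0\sim\mathcal D$ be independent of everything else, and let $G_0=G(X_0)$. Call a vector *predictable* if its $t$-th entry is determined by $(X_0,S,\omega,y_{<t})$.

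**Step 1: Restoring Gaussian noise.** Apply Lemma A.1 to the conditional law of $\xi_t$ given $(S,\omega,y_{<t})$, for each $t$. The chain rule for relative entropy gives

$$\xi=\xi^\circ+u,\qquad \mathbb E\|u\|^2\le2s_0, \tag{9}$$

where $\xi_t^\circ$ is standard normal given the past. Both $\xi^\circ$ and $u$ are invariant under permutations of $S$. For bounded predictable $V$, successive conditioning gives

$$\mathbb E\langle V,\xi^\circ\rangle=0,\qquad \mathbb E\langle V,\xi^\circ\rangle^2=\mathbb E\|V\|^2,\qquad \mathbb E\,e^{\langle V,\xi^\circ\rangle-\|V\|^2/2}=1. \tag{10}$$

**Step 2: Three filters that agree on the sample.** Let $A$ consist of the last $N=\lfloor n/2\rfloor$ indices. Given $z$ and the unordered sample, the order is uniform, so Lemma A.2 applies. Let $\Sigma_{\mathcal D}=\int GG^\top d\mathcal D$, and define

$$B=\mathsf W(s\Sigma),\qquad B_0=\mathsf W(s_0\Sigma_A),\qquad B_1=\mathsf W(s\Sigma_A+s\Sigma_{\mathcal D}).$$

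Only $B$ is used by the estimator. By Lemma A.3, the vectors $h=BG_1$, $h_0=B_0G_1$ and $h_1=B_1G_1$ are predictable and have norm at most $\mu$. We claim that

$$\mathbb E\|h-h_1\|^2+\mathbb E\|h_0-h_1\|^2\lesssim\alpha^2,\qquad \mathbb E|\langle h_1,G_1-h_0\rangle|\lesssim K^{-3/4}. \tag{11}$$

Write $\|F\|_\Sigma^2=\operatorname{tr}(F\Sigma F^\top)$ and $M_t=(I+t\Sigma)^{-1}$. If $F$ is invariant under permutations of the indices outside $A$, then $\mathbb E\|FG_1\|^2\le2\,\mathbb E\|F\|_\Sigma^2$.

The quadratic function $F\mapsto\|F\|_\Sigma^2+\|I-F\|_F^2/s_1$ has minimum $\mathcal E(s_1)$, attained at $M_{s_1}$. Completing the square gives

$$\|F-M_{s_1}\|_\Sigma^2\le\|F\|_\Sigma^2+\|I-F\|_F^2/s_1-\mathcal E(s_1). \tag{12}$$

For each of the three filters, the middle term is at most $2\mu^2/K$. Also $\|B\|_\Sigma^2=\mathcal E(s)\le\mathcal E(s_0)$, and $\|B_1\|_\Sigma^2\le\|B_0\|_\Sigma^2$ because $B_1^\top B_1\preceq B_0^\top B_0$. By the resolvent identity and $\|s_0\Sigma M_{s_0}\|_F^2\le s_0\mu^2$,

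$$\|B_0\|_\Sigma^2-\mathcal E(s_0)=\operatorname{tr}\left[s_0\Sigma M_{s_0}(\Sigma-\Sigma_A)(I+s_0\Sigma_A)^{-1}\right]\le\mu\sqrt{s_0}\,\|\Sigma-\Sigma_A\|_F .$$

The right side has expectation $O(\sqrt{s_0/n})=O(K^{-3/2})$. Eq. 12 and the condition on $\mathcal E$ now give $\mathbb E\|F-M_{s_1}\|_\Sigma^2\lesssim\alpha^2$ for all three filters. This proves the first claim.

For the second, take $F=(I-B_0)^\top B_1$, so that $|\langle h_1,G_1-h_0\rangle|\le\mu\|FG_1\|$. Since $B_1\Sigma_AB_1^\top\preceq I/s$,

$$\|F\|_\Sigma^2\le\|F\|_{\Sigma_A}^2+\|F^\top F\|_F\|\Sigma-\Sigma_A\|_F\le\mu^2s_0/s+2\mu\sqrt{s_0}\,\|\Sigma-\Sigma_A\|_F .$$

This has expectation $O(K^{-3/2})$, which completes Eq. 11.

**Step 3: An upper bound on information.** Hide the first $m$ examples, and let $\mathcal G=\sigma(z,X_{m+1},\dots,X_n)$. Let $p$ be the $\mathcal D$-density of $X_1$ given $\mathcal G$. We show that

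$$\mathbb E\log p(X_1)\le\tfrac12\mathbb E\|h_0\|^2+O(K^{-1/2}). \tag{13}$$

Define

$$U=\sum_{i\le m}G_i-m\,\nu_AG,\qquad \tilde\xi=\xi+U=y-\sum_{i>m}G_i-m\,\nu_AG .$$

Then $U$ is predictable, while $\tilde\xi$, $B_0$ and $B_1$ are $\mathcal G$-measurable.

Condition on $z$, the unordered sample and the examples in $A$. The hidden block is then sampled without replacement from $A^c$, and the conditional mean of $U$ is $\frac{mn}{n-N}(\nu G-\nu_AG)$. Bounding the variance and applying Lemma A.2 to the mean gives

$$\mathbb E\|B_0U\|^2\le m\,\mathbb E\|h_0\|^2+O(m^2/n),\qquad \mathbb E\|U\|^2\lesssim m. \tag{14}$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Under $\mathbb P$, the density of $y$ given $(S,\omega)$ is $\varphi(\xi)$. Define $\mathbb P_0$ by replacing this density with $\det(B_0)\,\varphi(B_0\tilde\xi)$. It integrates to one, because $(B_0\tilde\xi)_t$ is affine in $y_t$, with slope $(B_0)_{tt}$ and intercept both determined by the past.

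Under $\mathbb P_0$, the hidden block has law $\mathcal D^m$ and is independent of $\mathcal G$. The chain rule, superadditivity of relative entropy against a product measure, and exchangeability give

$$m\,\mathbb E\log p(X_1)\le D_{KL}(\mathbb Q\|\mathbb P_0)\le s_0+\mathbb E\left[-\log\det B_0+\tfrac12\|B_0\xi+B_0U\|^2-\tfrac12\|\xi\|^2\right].$$

Lemma A.3 gives $-\log\det B_0\le\mu^2s_0/2$ and $\|B_0\xi\|\le\|\xi\|$. In view of Eq. 14, it remains to bound the cross term $\mathbb E\langle B_0\xi,B_0U\rangle$.

Put $v=(I-B_0)\xi$. From $\|\xi-v\|\le\|\xi\|$ we get

$$\|v\|^2\le2\langle v,\xi\rangle\le2\langle v,\xi^\circ\rangle+\tfrac12\|v\|^2+2\|u\|^2 .$$

The entry $v_t$ equals $(1-(B_0)_{tt})\xi_t$ plus a square-integrable predictable term. Also $\xi_t\xi_t^\circ\le\frac32(\xi_t^\circ)^2+\frac12u_t^2$. Hence

$$\mathbb E\langle v,\xi^\circ\rangle\le\tfrac32\,\mathbb E\operatorname{tr}(I-B_0)+\tfrac12\,\mathbb E\|u\|^2\lesssim s_0,$$

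and so $\mathbb E\|v\|^2\lesssim s_0$. Since $B_0U$ is predictable,

$$\mathbb E\langle B_0\xi,B_0U\rangle=\mathbb E\langle u-v,B_0U\rangle\lesssim\sqrt{s_0m}.$$

Dividing by $m\ge Ks_0$ proves Eq. 13.

**Step 4: A test function that nearly attains the bound.** Define the $\mathcal G$-measurable function

$$\pi(x)=\exp\left([\langle B_1G(x),\tilde\xi\rangle]-\tfrac12\|B_1G(x)\|^2\right).$$

Let $a_0=\langle B_1G_0,\xi^\circ\rangle$ and $a_1=\langle h_1,\xi^\circ+h_0\rangle$. By Eq. 10, $\mathbb E\,e^{2|a_i|}\lesssim1$. We claim that

$$\langle B_1G_i,\tilde\xi\rangle=a_i+r_i,\qquad \mathbb E\min(1,|r_i|)\lesssim K^{-1/3}=\alpha^4\qquad(i=0,1). \tag{15}$$

For the fresh example, $r_0=\langle B_1G_0,u+U\rangle$. Since $B_1\Sigma_{\mathcal D}B_1^\top\preceq I/s$, we have $\mathbb E\,r_0^2\le\mathbb E\|u+U\|^2/s\lesssim1/K$.

For the hidden example,

$$r_1=\langle h_1,G_1-h_0\rangle+\langle G_1,B_1^\top V\rangle,\qquad V=u+U-G_1 .$$

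Eq. 11 controls the first term. The pair $(B_1,V)$ is invariant under permutations of $\{1\}\cup\{m+1,\dots,n-N\}$, a set of at least $n/4$ indices. Thus

$$\mathbb E\,\phi_{B_1^\top V}(G_1)\le4\,\mathbb E\,\nu\phi_{B_1^\top V}.$$

Set $\varrho=\sqrt s\,K^{-1/3}$. Since $\mathbb E\|V\|^2\lesssim s/K$, Markov's inequality gives $\mathbb Q(\|V\|>\varrho)\lesssim K^{-1/3}$. If $\|V\|\le\varrho$, then $\|B_1^\top V\|\le\varrho$, and $B_1\Sigma_AB_1^\top\preceq I/s$ gives $\nu_A\phi_{B_1^\top V}\le K^{-1/3}$. The uniform bound in Lemma A.2 replaces $\nu_A$ by $\nu$ at expected cost $O(\varrho/\sqrt n)$. This proves Eq. 15.

For $|q|\le2$, the functions $a\mapsto[a]$ and $a\mapsto e^{q[a]}$ change by at most $2\alpha^{-2}\min(1,|r|)$ when $a$ changes by $r$. We may therefore discard $r_i$ inside them at an $L^1$ cost of $O(\alpha^2)$. The exponential moments also give $\mathbb E|[a_1]-a_1|\lesssim\alpha^2$ and $\mathbb E(e^{[a_0]}-e^{a_0})_+\lesssim\alpha^2$. Using Eq. 10, we obtain

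$$\begin{aligned}
\mathbb E\,\pi(X_0)&\le1+O(\alpha^2),\\
\mathbb E\log\pi(X_1)&=\mathbb E\left[\langle h_1,h_0\rangle-\tfrac12\|h_1\|^2\right]+O(\alpha^2),\\
\mathbb E\,\pi(X_1)^{-2}+\mathbb E\,\pi(X_0)^{-1}&\lesssim1 .
\end{aligned}\tag{16}$$

**Step 5: Inverting the test function.** Integrate the inequality $(\sqrt p-\sqrt\pi)^2\le p\log(p/\pi)-p+\pi$. Eqs. 13, 16 and 11 give

$$\mathbb E\int(\sqrt p-\sqrt\pi)^2\,d\mathcal D\le\tfrac12\mathbb E\|h_0-h_1\|^2+O(\alpha^2)\lesssim\alpha^2 .$$

Since $f$ is $\mathcal G$-measurable, Cauchy–Schwarz and Eq. 16 yield

$$\left|\mathbb E\frac{f(X_1)}{\pi(X_1)}-\mathbb Ef(X_0)\right|\le\mathbb E\int\frac{|p-\pi|}{\pi}\,d\mathcal D\lesssim\alpha\left(\mathbb E\int\frac{p+\pi}{\pi^2}\,d\mathcal D\right)^{1/2}\lesssim\alpha. \tag{17}$$

It remains to compare $1/\pi(X_1)$ with $w_1$. By exchangeability and $B\Sigma B^\top\preceq I/s$, we have $\mathbb E\langle h,u\rangle^2\le2/K^2$. We may thus discard $\langle h,u\rangle$ from $w_1$, just as we discarded $r_1$. Removing the clipping costs a further $O(\alpha)$ in $L^1$, because $|e^{-[a]}-e^{-a}|\le\alpha e^{2|a|}$.

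Hence $w_1$ and $1/\pi(X_1)$ are within $O(\alpha)$ in $L^1$ of $e^{-\beta}$ and $e^{-\beta_1}$ respectively, where

$$\beta=\langle h,\xi^\circ\rangle+\tfrac12\|h\|^2,\qquad \beta_1=a_1-\tfrac12\|h_1\|^2 .$$

By Eqs. 10 and 11, the difference

$$\beta_1-\beta=\langle h_1-h,\xi^\circ\rangle+\langle h_1,h_0-h_1\rangle+\tfrac12\left(\|h_1\|^2-\|h\|^2\right)$$

has $L^2$ norm $O(\alpha)$. Now use $|e^{-\beta}-e^{-\beta_1}|\le|\beta-\beta_1|(e^{-\beta}+e^{-\beta_1})$ and Cauchy–Schwarz to get $\mathbb E|w_1-1/\pi(X_1)|\lesssim\alpha$.

With Eq. 17, this gives $|\mathbb E\,w_1f(X_1)-\mathbb Ef(X_0)|\lesssim\alpha$. Exchangeability completes the proof. ∎

### A.3 Proof of Remaining Results in Section 2.4

*Proof of Theorem 2.2.* Note that $\zeta_j/n=1/n_{j+1}$. If $n_{j+1}<1$, the right side of Eq. 6 exceeds one, so we consider only levels with $n_{j+1}\ge1$.

Let $E_i$ be the event in Theorem 2.1 at level $i$. Put $\Xi(S)=\sum_ie^{n_{i+1}}P_S(E_i)$, summing over such levels $i\le J$. By Markov's inequality, $\Xi\le4(J+1)/\Delta$ with probability at least $1-\Delta$.

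On that event, let $F_j=\bigcup_{i\le j}E_i$. For every $Q$, the Donsker–Varadhan inequality gives

$$n_{j+1}Q(F_j)\le D_{KL}(Q\|P_S)+\log\left(1+e^{n_{j+1}}P_S(F_j)\right)\le D_{KL}(Q\|P_S)+b_\Delta .$$

Outside $F_j\cup\{j^*>j\}$ the error is at most $C_\mu\alpha$, and it is always at most one. This proves Eq. 6. Eq. 7 follows from $j^*\le J$. ∎

*Proof of Corollary 2.1.* Let the seed contain the initialization and the training mini-batch indices. At each step, the two samplers are Gaussian with covariance $(2\eta/n)I$, and their means differ by $\eta$ times the gradient difference. The chain rule gives $D_{KL}(Q_\lambda\|P_S)=n\,\mathcal C(\lambda)$. Eq. 7 proves the first claim. Applying it at $\hat\lambda$ and at $\lambda$ proves the second. ∎

*Proof of Corollary 2.2.* The uniform mixture $\bar P_S$ of the $k$ priors is a Langevin prior whose seed contains the index. Let $Q$ be the law, given $S$, of the run with the largest error, together with its index. Then $Q\le k\bar P_S$, so $D_{KL}(Q\|\bar P_S)\le\log k$. Apply Eq. 7. ∎

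### A.4 Proof of Theorem 4.1

The prior will query nested subspaces of decreasing dimension. It keeps in each subspace a part of the sampling error whose sign the record does not reveal.

**Construction.** Put $\mathcal L=\log(n/\kappa)$, $\beta=\mu/(100\mathcal L)$, $r=\lceil\kappa\rceil$ and $a_0=1/(n+1)$. Let $L$ be the largest integer with $2^{L-1}ra_0\le\beta^2$. For large $n/\kappa$, we have $1\le L\le2\mathcal L\le2r/C$. For $1\le l\le L$, set

$$r_l=2^{L-l}r,\qquad a_l=\frac{\mu^2}{16\mathcal Lr_l}.$$

Then $a_1\ge a_0$ and $\beta^2/2<r_1a_0\le\beta^2$. We call an event *likely* if its probability can be made arbitrarily close to one by increasing $C$.

Take $\mathcal D=\mathcal N(\vartheta,I_{r_1})$ and $\ell(\theta;x)=\mathbf 1\{\langle\theta,x\rangle>0\}$, so that $R(\theta)=\Phi(\langle\theta,\vartheta\rangle/\|\theta\|)$. It suffices to bound the error on average over $\vartheta\sim\mathcal N(0,I)$. We may assume that $\check R\in[0,1]$.

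The prior starts from $V_1=\mathbb R^{r_1}$. Write $\Pi_l$ for the projection onto $V_l$. In round $l$ it does the following.

1. It uses the function $x\mapsto\sqrt{a_l}\,\Pi_lx$, with $\Pi_lx$ clipped to norm $\sqrt{8r_l}$. It receives a vector $y_l$ containing noise $\xi_l$.
2. It computes $o_l=\Pi_l(a_0y_l/\sqrt{a_l}-\vartheta)$. It lets $v_l$ be the shortest vector in the affine hull of $\Pi_lo_1,\dots,\Pi_lo_l$, which is almost surely nonzero.
3. If $l<L$, it draws $V_{l+1}$ uniformly among the $r_{l+1}$-dimensional subspaces of $V_l$ that contain $v_l$.

The output is

$$\theta=\varsigma\,\frac{v_L}{\|v_L\|}+\frac{\Pi_LZ}{\sqrt r},$$

where the uniform sign $\varsigma$ and $Z\sim\mathcal N(0,I)$ belong to the seed. The squared budget is at most $\sum_l8r_la_l\le\mu^2$.

Let $N_l=\operatorname{span}\{\Pi_l\xi_1,\dots,\Pi_l\xi_l\}$. The posterior differs from the prior only in the conditional mean of $Z$ given the rest of the run. It shifts this mean so as to cancel the component of $\varsigma v_L/\|v_L\|$ in $N_L$. The shift has norm at most $\sqrt r$, so $D_{KL}\le r/2\le\kappa$.

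We analyze the process without clipping. The vector $b=a_0\sum_iX_i-\vartheta$ has law $\mathcal N(0,a_0I)$ and is independent of $S$. Moreover,

$$o_l=\Pi_lb+a_0\Pi_l\xi_l/\sqrt{a_l}.$$

Thus $b$, the subspaces, the noises and $\theta$ are jointly independent of $S$. Since each $X_i$ has law $\mathcal N(0,2I)$, a chi-square bound shows that clipping would act with probability at most $nLe^{-0.8r}\le1/n$. This is negligible compared with $\beta\ge\sqrt{ra_0}$.

Let $e_l$ be the projection of $b$ onto $V_l\cap N_l^\perp$. Since $v_l-\Pi_lb\in N_l$, it is also the projection of $v_l$ onto that space. Under the posterior,

$$\theta=\varsigma\,\frac{e_L}{\|v_L\|}+\frac{\Pi_LZ'}{\sqrt r}, \tag{18}$$

where $Z'$ is an independent standard Gaussian vector.

**The vectors $v_l$ and $e_l$ are nearly parallel.** Let $\delta_l$ be the norm of the projection of $v_l/\|v_l\|$ onto $N_l$. Put $t_l=\sum_{k=0}^la_k$ and $\bar o=\sum_{k=1}^la_k\Pi_lo_k/(t_l-a_0)$.

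Condition on $(o_k,V_k)_{k\le l}$. The subspaces were chosen using only earlier observations and independent randomness. Gaussian conditioning therefore gives

$$\bar o-\Pi_lb=\frac{a_0}{t_l}\left(\bar o+\sqrt{t_l}\,Y\right),\qquad Y\sim\mathcal N(0,\Pi_l).$$

The space $N_l$ is spanned by this vector and by the known space $N_l'=\operatorname{span}\{\Pi_l(o_k-o_{k'})\}$. The projection of $\bar o$ off $N_l'$ is $v_l$. Hence $\delta_l$ is the absolute cosine between $v_l$ and $v_l+\sqrt{t_l}\,Y'$, where $Y'$ is the projection of $Y$ off $N_l'$. It follows that

$$\delta_l^2\le\frac{(\|v_l\|+\sqrt{t_l}\,Z_l)^2}{t_l\,\chi_l^2},$$

with $Z_l$ standard normal and $\chi_l^2$ a chi-square variable having at least $r_l-l$ degrees of freedom.

It is likely that $\chi_l^2\ge r_l/2$ and $\|v_l\|\le\|o_1\|\le2\beta$ for all $l$. On this event,

$$\sum_l\delta_l^2\le\sum_l\left(\frac{16\beta^2}{a_lr_l}+\frac{4Z_l^2}{r_l}\right)\le0.0512+\sum_l\frac{4Z_l^2}{r_l}.$$

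The last sum has mean at most $8/r$. So it is likely that $\sum_l\delta_l^2\le0.1$.

**The hidden error survives.** We use a standard consequence of the Johnson–Lindenstrauss lemma and a net argument (Vershynin, 2018, Chapters 4 and 5). Projection onto a uniformly random subspace of $\mathbb R^k$ of dimension at least $0.49k$ retains a quarter of the squared norm of every vector in a fixed subspace of dimension at most $c'k$, with probability at least $1-2e^{-c'k}$.

Apply this in $V_l\cap v_l^\perp$, and write $\hat v_l=v_l/\|v_l\|$. It is likely that, for all $l<L$ and all $x\in N_l$,

$$\begin{aligned}
\|\Pi_{l+1}(e_l+x)\|^2&\ge\tfrac34\langle e_l+x,\hat v_l\rangle^2+\tfrac14\|e_l+x\|^2\\
&\ge\left(1-\tfrac34\delta_l^2\right)\|e_l\|^2-\tfrac32\delta_l\|e_l\|\|x\|+\tfrac14\|x\|^2\\
&\ge(1-3\delta_l^2)\|e_l\|^2 .
\end{aligned}$$

The second line uses $\langle e_l,\hat v_l\rangle=\sqrt{1-\delta_l^2}\,\|e_l\|$ and $|\langle x,\hat v_l\rangle|\le\delta_l\|x\|$. This bounds from below the squared distance from $\Pi_{l+1}b$ to $\Pi_{l+1}N_l$.

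Adjoining the independent isotropic vector $\Pi_{l+1}\xi_{l+1}$ removes a further fraction of that squared distance, with mean at most $2/r_{l+1}$. The same holds when $\xi_1$ is adjoined at the start. These means sum to at most $4/r$. It is therefore likely that $\|e_L\|^2\ge\|b\|^2/2$ and $\beta/2\le\|b\|\le1$, and hence that $\|e_L\|\ge\beta/3$.

**The record does not determine the sign.** Let $\mathcal R$ be the orthogonal map that negates $V_L\cap N_L^\perp$ and fixes its complement. It fixes $\mathcal O=((V_l),(\xi_l))$ and sends $b$ to $b-2e_L$.

The law of $(b,\mathcal O)$ is rotation invariant, and $\mathcal R$ is defined equivariantly from $\mathcal O$. If $O$ is an independent Haar orthogonal matrix, then so is $O\mathcal R$. Hence

$$(\mathcal Rb,\mathcal O)\overset d=(O\mathcal Rb,O\mathcal O)=(O\mathcal Rb,O\mathcal R\mathcal O)\overset d=(b,\mathcal O).$$

The substitution $(b,\varsigma)\mapsto(\mathcal Rb,-\varsigma)$, with $S$, $\mathcal O$ and $Z'$ held fixed, therefore preserves the joint law. It sends $e_L$ to $-e_L$ and $v_L$ to $\mathcal Rv_L$, so by Eq. 18 it leaves the record unchanged. It changes $\vartheta$ to $\vartheta+2e_L$. With $\hat\theta=\theta/\|\theta\|$, the triangle inequality gives

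$$2\,\mathbb E|\check R-R|\ge\mathbb E\left|\Phi(\langle\hat\theta,\vartheta+2e_L\rangle)-\Phi(\langle\hat\theta,\vartheta\rangle)\right| .$$

It is likely that $\|\theta\|\le3$ and $|\langle\theta,e_L\rangle|\ge\|e_L\|/2\ge\beta/6$. Since $\theta$ is independent of $S$, we also have $|\langle\hat\theta,a_0\sum_iX_i\rangle|\le2$ with probability at least $0.95$.

Thus, with probability at least $1/2$, both arguments of $\Phi$ lie in $[-3,3]$ and differ by at least $\beta/9$. The right side is at least an absolute constant times $\beta=\mu/(100\log(n/\kappa))$, which proves the theorem. ∎
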